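\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\RR{\mathbb R}\def\ZZ{\mathbb Z}\def\XX{\mathbb X}\def\HH{\mathbb H}
\def\one{\mathbf 1}\def\GG{\mathcal G}

\title{When does a Leja sequence on a graph forget its first point?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Leja sequences on a graph are greedy sequences of vertices, used to approximate an expected value by an unweighted average. Their first point is arbitrary, and we ask whether its choice leaves a permanent trace. Fix a graph, and consider the positive definite, non-negative kernels on it whose equilibrium measure has rationally independent masses. We prove that the following are equivalent: for each such kernel, any two Leja sequences give exactly the same quadrature formulas from some index on; every odd cycle of the graph is a triangle with at least two vertices of degree two. On these graphs, which include all bipartite graphs, the normalized quadrature error has a limit law independent of the first point, and tapered averages have error $o(1/n)$.
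\end{abstract}

\section{Introduction}

Surveys on social networks and measurements on sensor networks both call for the mean of a function on a graph, computed from its values at selected vertices. Cloninger and Mhaskar \cite{CM} proposed a greedy selection. They reweight the graph so that the measure of integration becomes the equilibrium measure of a kernel $G$, and place each new point where the potential of the earlier points is least.

This rule does not specify the first point. The algorithm in \cite{CM} draws it at random, and the experiments on real graphs average over a thousand draws. The fluctuations of the error are reported to survive this averaging. One is led to ask whether different first points really produce different sequences in the long run. The empirical measures all have the same limit, but we mean something much stronger: are the $n$-point quadrature formulas \emph{equal} for all large $n$?

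In this paper we determine the graphs on which this happens for every generic positive definite kernel. They are the bipartite graphs with triangles attached at single vertices. On every other graph there is a generic kernel for which the first point is remembered forever, in the parity of the number of visits to one vertex.

\subsection{Related work}

Leja points originate in complex potential theory \cite{Le}. Greedy sequences on graphs have been studied, besides \cite{CM}, by Brown \cite{Br} for Green kernels and by Steinerberger \cite{St} for the graph distance. The recursion in \cite{CM} is also an instance of kernel herding, for which an $O(1/n)$ error with a constant depending on the kernel is known in finite dimensions \cite{CWS,BLO}. These results concern the size of the error or the limiting measure. They do not identify the tails of two sequences.

The closest results belong to the theory of error diffusion. If the vertices of a simplex have Gram matrix $G$, then the Leja recursion is, after an affine change of variables, error diffusion on this simplex with constant input. Adler, Nowicki, \'Swirszcz and Tresser \cite{ANST} asked whether all orbits of that map enter a single fundamental domain of the lattice of the simplex. They proved this for segments and non-obtuse triangles, and with Winograd \cite{ANSTW} for acute simplices and ergodic input. The regular simplex is studied in detail in \cite{CJO}. Volk \cite{Vo} showed, for more general piecewise translations, that the attractor covers the associated torus a whole number of times, and left open whether this number is one.

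The simplex of a large sparse graph need not be close to acute. In the notation below, acuteness means that $G^{-1}(x,y)<\Gamma\rho(x)\rho(y)$ for $x\ne y$. On a path with $N$ vertices, unit diagonal and edge weights $1/4$, the right side is $O(1/N)$, while the left side is at least $1/16$ at distance two. Our main theorem makes no assumption on angles or on the sizes of the weights. We know of no earlier result relating this question to the graph.

Several ideas in the proofs come from elsewhere. The comparison of two orbits is modeled on Middleton's no-passing rule \cite{Mi} and on the sliding method \cite{BN}. The use of minimality in Lemma~\ref{lem:tile} follows \cite[Theorem~2.1]{Vo}. In continuous time the recursion is an inhibitory network of the kind considered by Cottrell \cite{Co}, and our counterexamples borrow the idea of bursting on separated time scales from neuron models. Tapered weights are known to accelerate averages of smooth functions along quasi-periodic orbits \cite{DY}.

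\subsection{Motivating example}

Suppose that there are no edges and $G=\mathsf{diag}(1/\nu(x))$. The first $N$ Leja points run through the vertices in an arbitrary order. After that, one arranges the numbers $j/\nu(x)$, $j\ge1$, increasingly and reads off their labels $x$. If the masses $\nu(x)$ are rationally independent, these numbers are distinct and the beginning is forgotten. If $\nu$ is uniform, every concatenation of permutations is a Leja sequence. So some arithmetic hypothesis is needed.

Edges change the picture, because a visit to a vertex postpones the visits to its neighbors. Exchanging two early points can cause further exchanges, which spread through the graph. Our theorem shows that, for generic kernels, this process always stops on a grid, a tree, or a triangle with one pendant edge. It need not stop on a pentagon, or on a triangle with pendant edges at two different vertices.

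\subsection{Outline of the paper}

Section~\ref{sec:main} contains the definitions and results. The kernels that remember the first point are constructed in Section~\ref{sec:con}. The proofs are collected in Section~\ref{sec:proofs}.

\section{Main theorem}\label{sec:main}

\subsection{Notation}

Let $\GG$ be a simple graph on a set $\XX$ of $N\ge2$ vertices. Functions and measures on $\XX$ are identified with vectors in $\RR^N$. We write $\delta_x$ for the unit mass at $x$ and $\one$ for the vector of ones. Inequalities between vectors hold entrywise, and $\min u$ is the least entry of $u$. Put
\[
\HH=\{e\in\RR^N:\one^\intercal e=0\},\qquad \Lambda=\HH\cap\ZZ^N.
\]
Cycles and subgraphs are not required to be induced.

\subsection{Potential theory}

The equilibrium measure of a positive definite matrix $G$ is the probability measure $\nu$ minimizing $\nu^\intercal G\nu$, and $\Gamma$ denotes the minimum. By Frostman's theorem \cite[Lemma~2.1]{CM}, a probability measure of full support is the equilibrium measure exactly when its potential $G\nu$ is constant.

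\begin{definition}
A symmetric, positive definite matrix $G$ with non-negative entries is a \textbf{kernel on $\GG$} if its positive off-diagonal entries are precisely those on the edges of $\GG$, and $\rho=G^{-1}\one>0$. Its equilibrium measure is then $\nu=\Gamma\rho$. The kernel is \textbf{generic} if the numbers $\nu(x)$ are linearly independent over $\mathbb Q$.
\end{definition}

The symmetric scaling of \cite[Section~3.3]{CM} turns any positive definite, non-negative matrix into a kernel with the same graph and any prescribed $\nu>0$. For almost every $\nu$, that kernel is generic.

\subsection{Leja points}

For a sequence $\{a_k\}_{k\ge0}$ in $\XX$, let $c_n=\sum_{k<n}\delta_{a_k}$ and $\sigma_n=c_n/n$.

\begin{definition}
The sequence is a \textbf{Leja sequence} if $(Gc_n)(a_n)=\min Gc_n$ for all $n\ge1$. It is \textbf{eventually Leja} if this holds for all large $n$. Two sequences \textbf{merge} if $\sigma_n=\sigma_n'$ for all large $n$.
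\end{definition}

Ties may be broken in any way. Sequences that merge have $a_n=a_n'$ for all large $n$.

\begin{theorem}\label{thm:main}
The following properties of a finite graph $\GG$ are equivalent.
\begin{enumerate}
\item[(a)] Every odd cycle of $\GG$ is a triangle having at least two vertices of degree two.
\item[(b)] For every generic kernel on $\GG$, any two eventually Leja sequences merge.
\item[(c)] For every generic kernel on $\GG$, any two Leja sequences merge.
\end{enumerate}
If (a) fails, there are a generic kernel on $\GG$ and two vertices such that no Leja sequence starting at the first merges with a Leja sequence starting at the second.
\end{theorem}

A heavy diagonal forces merging on any graph.

\begin{theorem}\label{thm:diag}
If $G$ is a generic kernel and $\sum_{y\ne x}G(x,y)\le G(x,x)/2$ for all $x$, then any two eventually Leja sequences merge.
\end{theorem}

\begin{rem}
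This covers the diagonal modification of a non-negative adjacency matrix in \cite[Section~3.1]{CM}. Indeed, if a row of the Laplacian used there has diagonal entry $d\ge0$ and off-diagonal sum $-s$, then the corresponding row of $G$ has off-diagonal sum $s$ and diagonal entry at least $2(d+s)-d\ge2s$. So for generic $\nu$ that construction always forgets the first point, whereas symmetric scaling need not.
\end{rem}

In both cases the common tail can be described.

\begin{theorem}\label{thm:tile}
Let $G$ be a generic kernel on a graph satisfying (a), or a kernel as in Theorem~\ref{thm:diag}. There is a finite union $\mathcal T\subset\HH$ of bounded, not necessarily closed, convex polytopes, containing exactly one point of each coset of $\Lambda$, with the following property. For every eventually Leja sequence, the vectors $e_n=n(\sigma_n-\nu)$ lie in $\mathcal T$ for large $n$ and are uniformly distributed there. If $\bar e$ is the barycenter of $\mathcal T$ and $\phi\in C^1[0,1]$, then
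\begin{equation}\label{eq:sum}
\sum_{k=0}^{n-1}\phi(k/n)(\delta_{a_k}-\nu)=\phi(0)\,\bar e+\phi(1)(e_n-\bar e)+o(1).
\end{equation}
\end{theorem}

\begin{rem}
For non-constant $f$, the error of the unweighted average of $f(a_k)$ is therefore not $o(1/n)$. With the summability weights $n-k$ of \cite[Section~4.1]{CM}, normalized to have sum one, the oscillating term drops out and the error is $2f^\intercal\bar e/n+o(1/n)$. With weights proportional to $k(n-k)$ it is $o(1/n)$ for every $f$. These statements are asymptotic for a fixed kernel; we give no bound on the index at which two sequences merge.
\end{rem}

To prove that (a) implies (b), we find an order relation between two orbits that persists when one of them is displaced by $\lambda\xi$, for a suitable vector $\xi$. By ergodicity, the proportion of phases at which the relation fails is $0$ or $1$. This proportion is continuous in $\lambda$ and vanishes for large $\lambda$. Hence it vanishes for $\lambda=0$. For the converse, we make the visits to one vertex come in pairs, except for an initial group whose size depends on $a_0$.

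\section{Constructions}\label{sec:con}

\subsection{The three obstructions}

Suppose that (a) fails. Then $\GG$ has an odd cycle of length at least five, or a triangle two of whose vertices have neighbors outside it. In the second case $\GG$ contains a \emph{diamond} (two triangles with a common edge) or a \emph{bull} (a triangle with two disjoint pendant edges). We first treat these three kinds of graphs, with vertices $1,\dots,N_0$.

Let $Q$ be the following matrix on $\{1,2,3\}$, extended by zeros, and introduce three coordinates of a vector $y$:
\[
Q=\begin{pmatrix}1&-1/2&1\\-1/2&1&-1\\1&-1&347/240\end{pmatrix},\qquad
\begin{aligned}R&=240y(1)+160y(3),\\P&=240y(2)-160y(3),\\Z&=27y(3).\end{aligned}
\]
Then $y^\intercal Qy=(R^2-RP+P^2)/240^2+\frac{27}{240}y(3)^2$, and on $\{1,2,3\}$,
\begin{equation}\label{eq:Qy}
240\,Qy=(R-P/2,\ \ P-R/2,\ \ R-P+Z).
\end{equation}
For small $\theta>0$ put
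\begin{equation}\label{eq:B}
B=Q+\theta^{-1}vv^\intercal+ww^\intercal+E,\qquad v=\theta\beta\delta_1+\delta_2+\theta\delta_3+\delta_4,
\end{equation}
with the following data.
\[
\begin{array}{l|c|c|l}
&\beta&w&\text{edges of $B$ when $E=0$}\\\hline
\text{diamond}&5&0&12,\ 13,\ 14,\ 24,\ 34\\
\text{bull}&1/2&\frac92\delta_1+\delta_5&13,\ 14,\ 34,\ 24,\ 15\\
\text{odd cycle}&0&5\delta_1+\frac1{10}\delta_2+\delta_5&13,\ 34,\ 42,\ 25,\ 51
\end{array}
\]
We take $E=0$ except for cycles of length $N_0\ge7$. For these, $E$ will replace the edge $25$ by the path $2,6,\dots,N_0,5$. Let $A$ be the tridiagonal matrix on $\{6,\dots,N_0\}$ with diagonal entries $1$ and adjacent entries $1/4$. Its order is even, so $A^{-1}(6,N_0)<0$. Let $W$ have rows $6,\dots,N_0$ and columns $2,5$, with only two non-zero entries, $W(6,2)=\gamma$ and $W(N_0,5)=1/4$. Set
\[
E=\begin{pmatrix}A&W\\W^\intercal&W^\intercal A^{-1}W\end{pmatrix},
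\]
extended by zeros, and choose $\gamma>0$ so that $E(2,5)=-1/10$.

In every case $B$ is non-negative, has the required graph, and has diagonal entries at least $1$. Each term of \eqref{eq:B} is positive semi-definite. If $y^\intercal By=0$, the four terms in turn force all coordinates of $y$ to vanish. Thus $B$ is positive definite.

\subsection{Symmetric scaling}

Choose $\theta$ small, then $\tau\le\theta^3$, then $L$ large. Let $r$ be obtained from $(\tau,\tau^2,\tau^3,1,1,L,\dots,L)$, cut to length $N_0$, by multiplying each entry by a factor in $[1,1+\tau]$. Define
\begin{equation}\label{eq:G}
D_x=1/(Br)(x),\qquad D=\mathsf{diag}(D_x),\qquad G=DBD.
\end{equation}
Then $G$ is a kernel with $\rho(x)=r(x)(Br)(x)$. A non-trivial integer combination of these numbers is a non-zero polynomial in $r$, as the coefficients of the $r(x)^2$ show. So we may choose the factors to make $G$ generic.

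\begin{prop}\label{prop:parity}
Let $G$ be given by \eqref{eq:G}, and let $\eta=\theta\min_xD_x^2$. Suppose that $a_0\in\{1,3\}$ and
\begin{equation}\label{eq:approx}
(Gc_n)(a_n)\le\min Gc_n+\eta,\qquad n\ge0.
\end{equation}
Then $a_n=1$ for infinitely many $n\ge1$. For each such $n$, the number $c_n(3)$ is odd if $a_0=1$ and even if $a_0=3$.
\end{prop}

The tolerance $\eta$ will absorb the remaining edges of $\GG$.

\section{Proofs}\label{sec:proofs}

Throughout, $G$ is a generic kernel, $\|e\|^2=e^\intercal Ge$ and $M=\max_xG(x,x)$. The first lemma is the usual herding estimate \cite{CWS}.

\begin{lemma}\label{lem:bdd}
Consider the steps $e\mapsto e+\delta_x-\nu$ in $\HH$, where $x$ minimizes $Ge$. Every sufficiently large closed ball about $0$ is invariant, and every orbit enters it. The radius can be chosen uniformly for nearby kernels with the same $\nu$.
\end{lemma}

\begin{proof}
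For $e\in\HH$ we have $\nu^\intercal Ge=0$. By compactness, $\min Ge\le-\kappa\|e\|$ with $\kappa>0$ locally uniform in $G$. Hence
\[
\|e+\delta_x-\nu\|^2=\|e\|^2+2\min Ge+G(x,x)-\Gamma\le\|e\|^2-2\kappa\|e\|+M.
\]
So $\|e\|^2$ drops by at least $M$ when $\|e\|\ge M/\kappa$, and any radius at least $M/\kappa+\sqrt M$ will do.
\end{proof}

Order the vertices. For $e\in\RR^N$ let $S(e)=e+\delta_x$, where $x$ is the first minimizer of $Ge$; we call this a \emph{step at $x$}. The map $S$ commutes with translations along $\nu$, and $T=S-\nu$ maps $\HH$ to itself. By Lemma~\ref{lem:bdd}, $S^n(e)=n\nu+O(1)$. In particular, the non-decreasing sequence $\min GS^n(e)$ tends to infinity, and every vertex is used infinitely often.

Choose $s_0>0$ such that $1$ and the entries of $\alpha=s_0\rho$ are rationally independent. Translation by $\alpha$ is then minimal and ergodic on $\RR^N/\ZZ^N$. Define
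\[
F(e)=S^j(e-\alpha),\qquad\text{where $j\ge0$ is least such that }GS^j(e-\alpha)>0.
\]
Thus $F^k(e)=S^j(e)-k\alpha$, where $j$ is least with $\min GS^j(e)>ks_0$. The $F$-orbit of a bounded set is bounded. Indeed, its projection to $\HH$ along $\nu$ is bounded by Lemma~\ref{lem:bdd}, and $0<\min GF(e)\le\max(\min Ge,M)$.

A coset $\omega\in\RR^N/\ZZ^N$ is \emph{regular} if the entries of $Ge$ are distinct for all $e\in\omega$. Almost every coset is regular, and regularity is preserved by adding $\alpha$. We shall establish the following property.
\begin{quote}
(M) For every bounded $K_0\subset\RR^N$ there are a regular coset $\omega$ and an integer $k$ such that $F^k$ is constant on $K_0\cap\omega$.
\end{quote}

\begin{lemma}\label{lem:tile}
If (M) holds, then the conclusions of Theorem~\ref{thm:tile} hold, and any two eventually Leja sequences merge.
\end{lemma}

\begin{proof}
Let $\mathcal B\subset\HH$ be a ball as in Lemma~\ref{lem:bdd} containing a half-open fundamental parallelepiped $\Pi$ of $\Lambda$, and let $\mathcal B'$ be a larger concentric ball. Apply (M) to $K_0=\mathcal B'+[0,1]\nu$. For a suitable $s\in[0,1)$, the set $\omega_0=(\omega-s\nu)\cap\HH$ is a coset of $\Lambda$. The $S$-orbits of the finitely many points of $\mathcal B'\cap\omega_0$ have a common point. They reach it after the same number $n_1$ of steps, since their coordinate sums agree. No ties occur on the way. Therefore $T^{n_1}$ is constant on $\mathcal B\cap\omega'$ for each $\omega'$ in a neighborhood $U$ of $\omega_0$ in $\HH/\Lambda$.

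On $\HH/\Lambda$ the map $T$ induces translation by the class of $\delta_x-\nu$, which does not depend on $x$. This translation is minimal because $G$ is generic. By compactness, there is $n_2$ such that every coset enters $U$ within $n_2$ steps. Hence $T^{n_1+n_2}$ is constant on $\mathcal B\cap\omega'$ for every $\omega'$. The set
\[
\mathcal T=T^{n_1+n_2}(\mathcal B)=T^{n_1+n_2}(\Pi)
\]
is a finite union of polytopes with one point in each coset. It satisfies $T(\mathcal T)\subset\mathcal T$, and every $T$-orbit enters it.

An eventually Leja sequence meets only finitely many ties. Otherwise $(Gc_n)(x)=(Gc_n)(y)$ for some $x\ne y$ and infinitely many $n$. These $c_n$ would span a proper rational subspace containing $\nu=\lim c_n/n$, contrary to genericity. So $e_n$ eventually follows $T$ and lies in $\mathcal T$. Since $e_n\equiv n(\delta_x-\nu)$ modulo $\Lambda$, this determines $e_n$, and any two such sequences merge. Uniform distribution follows from Weyl's theorem.

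Finally, summation by parts turns the left side of \eqref{eq:sum} into
\[
\phi(1)e_n-\frac1n\sum_{k=1}^{n-1}\phi'(k/n)e_k+o(1).
\]
The $e_k$ are bounded and have mean $\bar e$, so the average here tends to $(\phi(1)-\phi(0))\bar e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
We verify (M). Fix $e$, let $t_n=\min GS^n(e)$, and let $x_n$ be the vertex used next. Put $y_n=S^n(e)-t_n\rho$ and $y_n^+=y_n+\delta_{x_n}$. These vectors are bounded, $y_{n+1}\le y_n^+$, and $Gy_n\ge0$ with equality at $x_n$. Let $\mu=\limsup\max y_n^+\ge0$. The inequality $Gy_n\ge0$ gives $y_n\ge-\mu/2-o(1)$, and equality at $x_n$ then gives $y_n(x_n)\le\mu/4+o(1)$. Each coordinate is used infinitely often and increases only when used. Hence $\mu\le1+\mu/4$, that is, $\mu\le4/3$.

For large $k$ we have $F^k(e)=S^{n+1}(e)-ks_0\rho$ with $t_n\le ks_0$ and $n$ large. Thus $F^k(e)\le y_n^+\le4/3+o(1)$. Take a regular $\omega$, and let $k\to\infty$ in such a way that $\omega-k\alpha$ tends to $\frac12\one+\ZZ^N$. For $e\in\omega$ we obtain $F^k(e)\le1/2+o(1)$. Since $GF^k(e)>0$, also $F^k(e)\ge-1/4-o(1)$. So $F^k(e)\to\frac12\one$ for each $e\in\omega$. Two such images differ by an integer vector, and (M) follows.
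\end{proof}

\subsection{Graphs that satisfy (a)}

Write each triangle as $(h,p,q)$, where $p$ and $q$ have degree two and $G(h,p)\ge G(h,q)$. Deleting all the vertices $p,q$ leaves a bipartite graph, the \emph{core}, which contains every $h$. Give the core vertices signs $\epsilon_x=\pm1$, opposite on neighbors. For a triangle put
\[
\Delta(e)=(Ge)(p)-(Ge)(q),
\]
\[
g_h=G(h,p)-G(h,q),\qquad g_p=G(p,p)-G(p,q),\qquad g_q=G(q,q)-G(p,q).
\]
Since $p,q$ have no other neighbors,
\begin{equation}\label{eq:Delta}
\Delta(e)=g_he(h)+g_pe(p)-g_qe(q).
\end{equation}
Here $g_h\ge0$, and $g_p+g_q>0$ by positive definiteness. Also $g_q>0$, since otherwise $g_p>0$ and $\Delta(\nu)>0$, whereas $\Delta(\nu)=0$.

Define a basis of $\ZZ^N$ by
\[
b_x=\epsilon_x\delta_x\ \text{ on the core},\qquad b_p=-\epsilon_h(\delta_p-\delta_q),\qquad b_q=-\epsilon_h\delta_q.
\]
Then
\begin{equation}\label{eq:obtuse}
b_x^\intercal Gb_y\le0\qquad(x\ne y).
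\end{equation}
On the core this follows from the choice of signs. The only other products that can be non-zero are $b_h^\intercal Gb_p=-g_h$, $b_h^\intercal Gb_q=-G(h,q)$ and $b_p^\intercal Gb_q=-g_q$.

Let $\xi=\sum\xi_xb_x$ solve $b_x^\intercal G\xi=1$ for all $x$. A positive definite matrix with non-positive off-diagonal entries has a non-negative inverse, so all $\xi_x>0$.

A \emph{restricted step} in a triangle is defined like $S$, but with the minimum taken only over $\{p,q\}$. Let $m_k(e)$ be the number of steps at $p$ among $k$ successive restricted steps from $e$. This is a non-increasing function of $\Delta(e)$. Indeed, whenever two restricted orbits have made equally many steps at $p$ and at $q$, their values of $\Delta$ are in the original order, so their counts cannot cross.

Call $e$ \emph{settled} if $\Delta(e)\ge-g_q$ for every triangle with $g_p>0$. For such a triangle only steps at $q$ decrease $\Delta$, and these require $\Delta\ge0$. So the inequality is preserved by $S$ and $F$, and it holds after any step at $q$.

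Let $\lambda\ge0$, and suppose that
\begin{equation}\label{eq:z}
z=e-e'+\lambda\xi=\sum_x\zeta_xb_x\in\ZZ^N.
\end{equation}
We write $e\succeq_\lambda e'$ if all $\zeta_x\ge0$ and, for every triangle,
\begin{equation}\label{eq:order}
\zeta_p\ge m_{\zeta_q}(e)\ \text{ if }\epsilon_h=1,\qquad \zeta_p\ge m_{\zeta_q}(e')\ \text{ if }\epsilon_h=-1.
\end{equation}
For $\epsilon_h=1$, one may think of $e$ as lagging behind $e'$ by $\zeta_q$ visits to $\{p,q\}$, of which $\zeta_p$ are to $p$. Condition \eqref{eq:order} says that $e$ would not overtake at $p$ while catching up.

Exchanging $e,e'$ and reversing all signs leaves the relation unchanged. It therefore suffices below to examine core vertices of sign $+1$ and the triangles attached to them. For such a triangle $\Delta(\xi)=-1$. If $\tilde e$ results from $e$ by $\zeta_q\ge0$ restricted steps, then \eqref{eq:Delta} and \eqref{eq:z} give
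\begin{equation}\label{eq:catch}
\Delta(\tilde e)=\Delta(e')+\lambda+g_h\zeta_h+(g_p+g_q)\bigl(m_{\zeta_q}(e)-\zeta_p\bigr).
\end{equation}

\begin{lemma}\label{lem:order}
{\rm(i)} If $\lambda>0$, $e$ and $e'$ are settled, and $e\succeq_\lambda e'$, then $F(e)\succeq_\lambda F(e')$.

{\rm(ii)} If $e,e'$ lie in a fixed bounded set and $\lambda$ is sufficiently large, then \eqref{eq:z} implies $e\succeq_\lambda e'$.
\end{lemma}

\begin{proof}
(i) Subtracting $\alpha$ from both vectors changes neither $z$ nor $\Delta$. Now interleave the steps that produce $F(e)$ and $F(e')$, always moving a vector whose least potential is the smaller of the two. With $d=G(e-e')$, a step of $e$ at $x$ requires $d(x)\le0$, and a step of $e'$ at $x$ requires $d(x)\ge0$. We check that each step preserves the relation.

\emph{A step at a core vertex $x$ with $\epsilon_x=1$.} A step of $e$ increases $\zeta_x$ and does not decrease $\Delta(e)$ in the triangles attached at $x$, so it is harmless. A step of $e'$ decreases $\zeta_x$ by one. It cannot occur when $\zeta_x=0$, for then \eqref{eq:obtuse} gives $d(x)\le-\lambda$.

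\emph{A step of $e$ at $p$ or $q$, with $\epsilon_h=1$.} If $\zeta_q\ge1$, this is the first restricted step from $e$. It decreases $\zeta_q$ by one, and decreases both sides of \eqref{eq:order} by the same amount. In particular $\zeta_p$ stays non-negative. Suppose that $\zeta_q=0$. Since $(G\xi)(q)=-1$ and $(G\xi)(p)=-2$,
\[
d(q)\ge\lambda+g_q\zeta_p,\qquad d(p)\ge2\lambda-g_p\zeta_p.
\]
So the step is at $p$, with $g_p>0$ and $\zeta_p\ge1$. As $e$ is settled, $(Ge)(p)\ge(Ge)(q)-g_q>(Ge')(q)$. This contradicts the interleaving rule.

\emph{A step of $e'$ at $p$ or $q$, with $\epsilon_h=1$.} This increases $\zeta_q$ by one, and also $\zeta_p$ if the step is at $p$. Condition \eqref{eq:order} can fail only if it was an equality, $e'$ steps at $q$, and the restricted step from $\tilde e$ is at $p$. But the first two circumstances and \eqref{eq:catch} give $\Delta(\tilde e)>\Delta(e')\ge0$, which excludes the third.

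(ii) We have $\zeta_x=\lambda\xi_x+O(1)>0$. Restricted steps never raise $\Delta$ above $\max(\Delta(e),g_p)$. So the left side of \eqref{eq:catch} is bounded above, which forces $m_{\zeta_q}(e)<\zeta_p$ for large $\lambda$.
\end{proof}

\begin{lemma}\label{lem:slide}
If $\GG$ satisfies (a), then (M) holds.
\end{lemma}

\begin{proof}
Let $K$ be the $F$-orbit of a ball containing $K_0$ and $[0,1]^N$, and put $\Omega=\bigcap_kF^k(K)$. These sets are bounded. They are Borel, because $F$ is a translation on each of countably many Borel pieces. For each coset $\omega$, the sets $F^k(K)\cap\omega$ are finite, non-empty and decreasing. Hence
\begin{equation}\label{eq:fiber}
\Omega\cap\omega=F^k\bigl(K\cap(\omega+k\alpha)\bigr)\quad\text{for large }k,
\end{equation}
and $F$ maps $\Omega\cap(\omega+\alpha)$ onto $\Omega\cap\omega$. Every $e\in\Omega$ is settled. Indeed, $e=F^k(e^*)$ with $e^*\in K$ and $k$ as large as we like, and then $e-e^*+k\alpha$, which counts the steps made, has positive entries.

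Let $\mathcal E_\lambda$ be the set of cosets $\omega$ for which some $e\in\Omega\cap\omega$ and $e'\in\Omega\cap(\omega+\lambda\xi)$ violate $e\succeq_\lambda e'$. We claim that its Haar measure $|\mathcal E_\lambda|$ is continuous on $[0,\infty)$. For $\lambda$ in a bounded interval, only finitely many $z$ occur in \eqref{eq:z}. For each of them, a violation means that $e\in V_z$ or $e'\in V_z'$, where $V_z,V_z'\subset\Omega$ are Borel sets independent of $\lambda$. Thus $\mathcal E_\lambda$ is the image in the torus of
\[
\bigcup_z\ \bigl[V_z\cap(\Omega+z-\lambda\xi)\bigr]\cup\bigl[\Omega\cap(V_z'+z-\lambda\xi)\bigr].
\]
Translation is continuous in $L^1$, and projection to the torus does not increase measure. This proves the claim.

For $\lambda>0$, a violating pair has preimages in $\Omega$, which also form a violating pair by Lemma~\ref{lem:order}(i). So $\mathcal E_\lambda+\alpha\subset\mathcal E_\lambda$, and ergodicity gives $|\mathcal E_\lambda|\in\{0,1\}$. By Lemma~\ref{lem:order}(ii), $\mathcal E_\lambda$ is empty for large $\lambda$. Continuity now yields $|\mathcal E_0|=0$.

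Choose a regular $\omega\notin\mathcal E_0$. For $e,e'\in\Omega\cap\omega$, both $e-e'$ and $e'-e$ have non-negative coordinates in the basis $\{b_x\}$. So $\Omega\cap\omega$ is a single point, and \eqref{eq:fiber} gives (M) with the coset $\omega+k\alpha$.
\end{proof}

Together with Lemma~\ref{lem:tile} and the proof of Theorem~\ref{thm:diag}, this proves Theorem~\ref{thm:tile} and the implication (a)$\Rightarrow$(b).

\subsection{Graphs that do not satisfy (a)}

\begin{proof}[Proof of Proposition~\ref{prop:parity}]
Place the point $a_n$ at time $t_n=\min Gc_n$, keeping the order of points placed at the same time. The times are non-decreasing. Let $c$ count the points placed so far, and put $y=Dc-tr$. Then $y$ starts at $0$, moves with velocity $-r$, and \emph{jumps at $x$} by $D_x\delta_x$ when $x$ is placed. At all times
\[
By=D^{-1}(Gc-t\one)\ge0,
\]
and by \eqref{eq:approx} a jump at $x$ requires $(By)(x)\le\theta D_x$. Consecutive jumps at $x$ are at least $G(x,x)-\eta\ge0.9\,G(x,x)$ apart, so $t_n\to\infty$. From \eqref{eq:B}, all $D_x\le1$ and
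\[
D_1=1/5+O(\tau),\qquad D_3=1+O(\tau),\qquad D_2,D_4\le\theta.
\]
All implied constants in this proof are absolute.

\medskip\noindent\emph{Step 1: the entries of $Ey$ are at most $\theta$ in absolute value.}
Only long cycles need attention. The jumps at $x$ during a time interval of length $s$ add up to at most $D_x+s(Br)(x)/(0.9B(x,x))$. Let $i\ge6$, and let $x$ be one of its two neighbors. If $\gamma^2\theta\le1/4$ and $L$ is large, then
\[
B(i,x)(Br)(x)/B(x,x)\le0.4L.
\]
Indeed, up to a factor $1+\tau$ and terms bounded as $L\to\infty$, the left side is at most $3L/8$ for $x\ge6$, $L/16$ for $x=5$, and $\gamma^2\theta L$ for $x=2$. Moreover $B(i,x)D_x\le1/L$, and $(By)(i)$ drifts down at speed $(Br)(i)\ge L$. Counting from the last jump at $i$, or from time $0$, we get $0\le(By)(i)\le4/L$. On $\{6,\dots,N_0\}$ we have $Ey=By$, and the entries of $Ey$ at $2,5$ are obtained from these by applying $W^\intercal A^{-1}$. The assertion follows for large $L$.

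\medskip\noindent\emph{Step 2: two rules.}
Put $\ell=v^\intercal y/\theta$ and $\ell'=w^\intercal y$, so that
\[
By=Qy+\ell v+\ell'w+Ey.
\]
The entries at $4$ and $5$ show that $\ell\ge0$ and $\ell'\ge-\theta$. A jump at $4$ requires $\ell\le\theta$, and a jump at $5$ requires $\ell'\le2\theta$. Since $v,w\ge0$, we obtain the first rule.
\begin{quote}
(I) A jump at $i\in\{1,2,3\}$ requires $(Qy)(i)\le O(\theta)$.
\end{quote}
The second rule is valid as long as $|R|,|P|,|Z|$ have stayed below $300$. Steps 3 and 4 show inductively that they always do.
\begin{quote}
(II) Every time interval of length $\theta^{-2}$ without jumps at $1$ or $3$ contains a moment at which $Qy\ge-O(\theta)$.
\end{quote}
To prove (II), note that $y(1),y(2),y(3)$ are bounded. By the above conditions on $\ell,\ell'$, so are $y(4),y(5)$. These two drift down at speed at least $1$, so each jumps in every interval of some absolute length $C_1$. The jumps at $2$ in the given interval add up to $O(1)$. Choose a subinterval of length $2C_1$ in which they add up to at most $\theta$.

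Take a jump at $5$ in its second half, at time $t$, and let $t'$ be the time of the last preceding jump at $4$. Just after that jump, $v^\intercal y=O(\theta)$. Until time $t$ this quantity falls at speed at least $1$, gains at most $\theta$, and stays non-negative. Hence $t-t'=O(\theta)$. Now $\ell'$ falls at bounded speed and jumps only upward, so $\ell'=O(\theta)$ just before the jump at $4$. At that moment also $\ell\le\theta$, and $By\ge0$ gives (II). For the diamond $\ell'=0$, and any jump at $4$ serves.

\medskip\noindent\emph{Step 3: runs.}
Between jumps, $R,P,Z$ decrease at speeds comparable to $\tau,\tau^2,\tau^3$. Up to $O(\tau)$, a jump at $1$ adds $(48,0,0)$ to $(R,P,Z)$, and a jump at $3$ adds $(160,-160,27)$. A jump at $2$ increases only $P$, by $O(\theta)$.

A \emph{run} lasts from just after a jump at $1$ or $3$ until just before the next such jump. Suppose that a run starts at $(R_0,P_0,Z_0)\in[-250,250]^3$. Put
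\[
\bar P=\max(P_0,R_0/2),\qquad\bar R=\max(\bar P/2,\ \bar P-Z_0),
\]
and assume $R_0\ge\bar R+1$. We claim that the run has length $O(1/\tau)$ and ends at $(\bar R,\bar P,Z_0)+O(\theta)$. Moreover, the next jump can be at $3$ only if $Z_0\le\bar P/2+O(\theta)$, and at $1$ only if $Z_0\ge\bar P/2-O(\theta)$.

We read (I) and (II) through \eqref{eq:Qy}. Over a time $O(1/\tau)$, the drifts of $P$ and $Z$ are $O(\tau)$. Over a time $\theta^{-2}$, the drift of $R$ is $O(\theta)$. As $R$ decreases, (I) gives $P\le\bar P+O(\theta)$ throughout. By (I) again, the run cannot end before $R\le\bar R+O(\theta)$, so it lasts longer than $\theta^{-2}$. By (II), within its first $\theta^{-2}$ time units $P$ reaches $\bar P-O(\theta)$, and thereafter $P=\bar P+O(\theta)$. Further applications of (II) show that $R\ge\bar R-O(\theta)$ while the run lasts. This gives its length and its end point, and (I) gives the assertion about the next jump.

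We apply the claim in three situations. All entries below are correct up to $O(\theta)$.
\[
\begin{array}{l|l|l|c}
\text{situation}&\text{start of run}&\text{end of run}&\text{next jump}\\\hline
a_0=3&(160,-160,27)&(53,\ 80,\ 27)&3\\
&(213,-80,54)&(53.25,\ 106.5,\ 54)&1\\\hline
a_0=1&(48,0,0)&(24,\ 24,\ 0)&3\\
&(184,-136,27)&(65,\ 92,\ 27)&3\\
&(225,-68,54)&(58.5,\ 112.5,\ 54)&3\\
&(218.5,-47.5,81)&(54.625,\ 109.25,\ 81)&1\\\hline
\text{jump at $3$ from }(16,32,16)&(176,-128,43)&(45,\ 88,\ 43)&3\\
&(205,-72,70)&(51.25,\ 102.5,\ 70)&1
\end{array}
\]
Including the opening jump, the three blocks contain two, three and two jumps at $3$, respectively. Each block closes with a jump at $1$ at which $100\le P\le110$ and $P/2+1/2\le Z\le82$.

\medskip\noindent\emph{Step 4: after such a jump at $1$, the next jump at $3$ is made from $(16,32,16)+O(\theta)$.}
The constant here will not depend on earlier errors. By Step 3, whenever a run ends with a jump at $1$, we have $R=P/2+O(\theta)$ and $Z\ge P/2-O(\theta)$. If also $P\ge31$, the following run satisfies the hypothesis of Step 3, with
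\[
R_0=P/2+48+O(\theta),\qquad\bar P=\max(P,\ P/4+24)+O(\theta).
\]
The map $P\mapsto P/4+24$ contracts towards $32$, so the bound $P\ge32-O(\theta)$ persists from run to run.

Let $C_2$ be a large absolute constant. If $P\ge32+C_2\theta$ at the start of such a run, then (I) forbids jumps at $2$ during the run, and $P$ falls at speed comparable to $\tau^2$. If $P<32+C_2\theta$, then (I) keeps it below this level. So after a time $O(\tau^{-2})$ we have $P=32+O(\theta)$, and this remains true until the next jump at $3$.

During this initial period $P$ does not exceed its initial value and $Z$ loses only $O(\tau)$. Hence no run ends with a jump at $3$. Afterwards $Z$ continues to fall at constant speed, by $O(\tau^2)$ in each run. By Step 3, a jump at $3$ eventually occurs, with $Z\le16+O(\theta)$. The preceding run ended with a jump at $1$, so also $Z\ge16-O(\theta)$. Finally $R=16+O(\theta)$, again by Step 3.

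\medskip
Thus the first or second block of the table is followed by Step 4 and the third block in alternation, forever. The jumps at $3$ come in groups uninterrupted by jumps at $1$. The first group has two members if $a_0=3$ and three if $a_0=1$. Every later group has two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have shown that (a) implies (b), and (b) clearly implies (c). Suppose that (a) fails. Take a diamond, a bull, or an odd cycle of length at least five in $\GG$, with vertex set $\mathbb Y$, and the kernel $G$ of \eqref{eq:G} on it. Extend $\rho$ to a positive vector on $\XX$ with rationally independent entries. Extend $G$ to a matrix $G_0$ by the diagonal entries $1/\rho(x)$, $x\notin\mathbb Y$. Let $A_1$ be the adjacency matrix of the edges of $\GG$ not yet used, and put
\[
J=A_1-\mathsf{diag}\bigl((A_1\rho)(x)/\rho(x)\bigr),\qquad G_s=G_0+sJ.
\]
The matrix $-J$ is the $\nu$-Laplacian of $A_1$ from \cite[Section~3.1]{CM}, and $J\rho=0$. For small $s>0$, $G_s$ is therefore a generic kernel on $\GG$ whose equilibrium measure $\nu$ does not depend on $s$.

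Along any Leja sequence for $G_s$, the vectors $Jc_n=J(c_n-n\nu)$ are bounded uniformly in $n$ and in small $s$, by Lemma~\ref{lem:bdd}. So, for sufficiently small $s$, the infinite subsequence of points lying in $\mathbb Y$ satisfies \eqref{eq:approx} for $G$. If Leja sequences starting at $1$ and at $3$ merged, there would be a large $n$ with $c_n=c_n'$ and $a_n=a_n'=1$. By Proposition~\ref{prop:parity}, the number $c_n(3)$ would be both odd and even. This proves the last assertion of the theorem, and with it (c)$\Rightarrow$(a).
\end{proof}

\end{document}
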